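# The Weakest Condition on the Abnormal Cone Ensuring Lagrange Multipliers for Almost All Parameters

Claude

*Autonomous unpublished manuscript*

A locally Lipschitz function is minimized over the values $M(y)$ of a multifunction with closed graph between finite-dimensional spaces. Mordukhovich's criterion guarantees Lagrange multipliers when the abnormal cone $D^*M(y,x)(0)$ is trivial. We determine exactly how far this requirement on the cone can be relaxed if a null set of parameters $y$, depending on the problem, is disregarded. The answer is a boundary condition: away from the origin, every nontrivial closed subcone must meet some closed convex cone, other than the whole space, while missing its boundary. Sufficiency needs no smoothness, regularity, or definability. Each closed cone violating the condition is the abnormal cone of a problem that has no multipliers on a parameter set of positive measure. For calmness in Clarke's sense, the corresponding condition is that the nonzero elements of the cone lie in an open half-space. The boundary condition is made explicit for convex cones, planar cones, and finite unions of polyhedral cones.

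*Key Words:* calmness; constraint qualification; coderivative; abnormal multipliers; value function; complementarity problems.

## 1. INTRODUCTION

Consider the parametric problem

$$P(y):\qquad \text{minimize } \varphi(x)\quad\text{subject to}\quad x\in M(y),$$

where $M:\mathbb R^m\rightrightarrows\mathbb R^p$ has closed graph and $\varphi:\mathbb R^p\to\mathbb R$ is locally Lipschitz. We call $y^*$ a *multiplier* at $(y,x)\in\operatorname{Gph}M$ if $y^*\in D^*M(y,x)(x^*)$ for some $x^*\in\partial\varphi(x)$. Coderivatives, subdifferentials, and normal cones are those of Mordukhovich. For constraint mappings

$$M(y)=\{x\in\Omega\mid g(x)+y\in\Lambda\} \tag{1}$$

with closed $\Omega,\Lambda$ and locally Lipschitz $g$, a multiplier satisfies the usual rule

$$0\in\partial\varphi(x)+D^*g(x)(y^*)+N_\Omega(x),\qquad y^*\in N_\Lambda(g(x)+y). \tag{2}$$

Multipliers exist if $P(\bar y)$ is *calm* at $\bar x$ in the sense of Clarke [5], that is, if for some $L$

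$$\varphi(x)\ge\varphi(\bar x)-L\|y-\bar y\|\quad\text{for all }(y,x)\in\operatorname{Gph}M\text{ near }(\bar y,\bar x). \tag{3}$$

At a local minimizer, (3) follows from calmness of $M$, and hence from the Aubin property. By [13], the Aubin property holds exactly when the *abnormal cone*

$$C(y,x):=D^*M(y,x)(0)$$

is trivial. This is much more than multipliers require. Henrion and Outrata [9] showed, under regularity and semismoothness assumptions, that (1) is already calm if certain coderivative values avoid the boundary of $-N_\Omega$. Further criteria for calmness at a prescribed parameter appear in [7, 8, 11].

A second line of work asks what holds for almost all parameters. For sufficiently smooth or definable data, theorems of Sard type make the abnormal cone trivial [1, 6, 10, 18]. For Lipschitz inequality constraints, Clarke [5] obtained (3) almost everywhere from monotonicity of the value function. Monotonicity also covers directionally Lipschitzian value functions, whose nonzero singular subgradients lie in an open half-space [2, 15]. In sub-Riemannian geometry, Rifford [14] showed that certain abnormal minimizers are negligible by applying the Denjoy–Young–Saks theorem along lines. Thus some nontrivial abnormal cones are harmless for almost all parameters.

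We identify all of them. The condition on a closed, possibly nonconvex cone $C\subseteq\mathbb R^m$ is the following.

> **(B)** For every closed cone $D$ with $\{0\}\ne D\subseteq C$ there is a closed convex cone $K\neq\mathbb R^m$ such that
> $$D\cap K\ne\{0\}\qquad\text{and}\qquad D\cap\operatorname{bd}K=\{0\}.$$

Our main result has two halves. For given $M$ and $\varphi$ and almost every $y$, every local minimizer of $P(y)$ whose abnormal cone satisfies (B) has a multiplier. Conversely, each closed cone violating (B) occurs, in a suitable problem, as the abnormal cone of minimizers without multipliers for a set of $y$ of positive measure. So (B) is the weakest condition on the abnormal cone alone that is a constraint qualification almost everywhere. We also show that the half-space condition plays the same role for calmness (3). Here the new part is necessity.

For convex cones and planar cones, (B) says that $C$ contains no half-plane. In general it is more subtle. It can hold although $C$ meets every hyperplane nontrivially, and it can fail although $C$ contains no line.

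The proof of sufficiency uses the observation behind [9], that a normal orthogonal to a nonzero tangent direction lies on the boundary of the normal cone. We apply it to auxiliary cones in the parameter space and combine it with a density argument. The converse uses the pyramid and covering constructions familiar from differential inclusions [3].

## 2. BASIC CONCEPTS AND NOTATION

The norm is Euclidean, $\mathbb B$ and $\mathbb S$ are the closed unit ball and the unit sphere, and $B(a,r)=a+r\mathbb B$. We write $|A|$ for Lebesgue measure. Density points refer to outer measure, so almost every point of an arbitrary set is a density point of it. A cone is a set invariant under positive scaling; open cones need not contain $0$.

The coderivative is $D^*M(y,x)(x^*)=\{y^*\mid (y^*,-x^*)\in N_{\operatorname{Gph}M}(y,x)\}$. Let $V:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) and finite at $y$. Then

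$$\partial V(y)=\{v\mid (v,-1)\in N_{\operatorname{epi}V}(y,V(y))\},\qquad \partial^\infty V(y)=\{v\mid (v,0)\in N_{\operatorname{epi}V}(y,V(y))\}.$$

These sets consist of the limits of $v_k$ and of $\lambda_kv_k$, respectively, where $\lambda_k\downarrow0$ and $v_k$ is a Fréchet subgradient at $y_k$ with $(y_k,V(y_k))\to(y,V(y))$ [16, Theorem 8.9]. We put

$$C_V(y):=\mathbb R_+\partial V(y)\cup\partial^\infty V(y).$$

This cone is the projection of $N_{\operatorname{epi}V}(y,V(y))$ to $\mathbb R^m$, so it is closed if $0\notin\partial V(y)$. We call $V$ *calm from below* at $y$ if $V(z)\ge V(y)-L\|z-y\|$ for some $L$ and all $z$ near $y$.

Besides closedness of the graph of the normal cone mapping and the sum rule with a Lipschitz summand, we use four facts.

**(F1)** If $z\in\operatorname{dom}V$ minimizes an lsc function $V$ on a closed set $A$, then $-N_A(z)$ meets $\partial V(z)$ or $\partial^\infty V(z)\setminus\{0\}$ [16, Theorem 8.15].

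**(F2)** Let $f(y,x)$ be proper, lsc, and equal to $+\infty$ for $x$ outside a fixed compact set. Then $V=\inf_xf(\cdot,x)$ is lsc. Each $v\in\partial V(y)$ satisfies $(v,0)\in\partial f(y,x)$ for some minimizer $x$ of $f(y,\cdot)$, and likewise for $\partial^\infty$ [16, Theorems 1.17 and 10.13].

**(F3)** Let $\Gamma$ be a convex cone with nonempty interior. A function $W:\mathbb R^m\to\mathbb R$ with $W(z+h)\ge W(z)$ for all $z$ and all $h\in\Gamma$ is differentiable almost everywhere [4].

**(F4)** Let continuous functions $V_j$ converge uniformly to $V$. If all their subgradients on an open set $O$ lie in a closed set $G$, then $\partial V(y)\subseteq G$ for $y\in O$. Indeed, a Fréchet subgradient of $V$ at $y$ is $\nabla h(y)$ for a $C^1$ function $h$ such that $V-h$ has a strict local minimum at $y$ [16, Proposition 8.5], and the functions $V_j-h$ have local minimizers tending to $y$.

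**DEFINITION 2.1.** A closed convex cone $K\ne\mathbb R^m$ is an *isolating cone* for a closed cone $D$ if $D\cap K\neq\{0\}$ and $D\cap\operatorname{bd}K=\{0\}$.

Thus (B) asks that every nontrivial closed subcone have an isolating cone. The condition passes to closed subcones. It also passes to small enlargements

$$C_\varepsilon:=\{v\mid d(v,C)\le\varepsilon\|v\|\}.$$

**LEMMA 2.2.** *If a closed cone $C$ satisfies* (B), *then so does $C_\varepsilon$ for some $\varepsilon>0$.*

*Proof.* Otherwise there are closed cones $\{0\}\neq D_k\subseteq C_{1/k}$ without isolating cones. A subsequence of $D_k\cap\mathbb S$ converges in the Hausdorff metric to a nonempty compact set $\Sigma\subseteq C\cap\mathbb S$. Let $K$ be isolating for $\mathbb R_+\Sigma$. Then $\Sigma$ meets the open set $\operatorname{int}K$ and misses the closed set $\operatorname{bd}K$. The same holds for $D_k\cap\mathbb S$ far enough along the subsequence, a contradiction. ∎

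Let $\Gamma$ be a closed convex cone with nonempty interior. We call $y\in\operatorname{dom}V$ a *$\Gamma$-point* if $V(y+h)\ge V(y)$ for all sufficiently small $h\in\Gamma$. The next lemma is a variant of classical results in [17, Chapter IX].

**LEMMA 2.3.** *$V$ is calm from below at almost every $\Gamma$-point.*

*Proof.* The $\Gamma$-points form a countable union of nonempty sets $A$ with the following properties: $V$ is bounded on $A$, and for some $\delta>2\operatorname{diam}A$ we have $V(y+h)\ge V(y)$ whenever $y\in A$ and $h\in\Gamma\cap\delta\mathbb B$. For such a set define

$$W(z):=\sup\big(\{V(y)\mid y\in A,\ z-y\in\Gamma\}\cup\{\inf\nolimits_AV\}\big).$$

By (F3), almost every $\bar y\in A$ is a density point of $A$ at which $W$ is differentiable. At such a point, $A$ meets $\bar y-\operatorname{int}\Gamma$. Hence, for $z$ near $\bar y$, there are points $y\in A$ with $z-y\in\Gamma$. All of them satisfy $\|z-y\|\le\delta$, and so $V(y)\le V(z)$. Thus $W\le V$ near $\bar y$, with equality at $\bar y$. ∎

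## 3. CHARACTERIZATION OF ALMOST EVERYWHERE CONSTRAINT QUALIFICATIONS

The following two theorems form our main result.

**THEOREM 3.1.** *Let $M:\mathbb R^m\rightrightarrows\mathbb R^p$ have closed graph and let $\varphi$ be locally Lipschitz. There is a null set $\mathcal N\subseteq\mathbb R^m$ such that the following holds for every $y\notin\mathcal N$ and every local minimizer $x$ of $P(y)$.*

1. *If $C(y,x)$ satisfies* (B), *then there is a multiplier at $(y,x)$.*
2. *If $C(y,x)\setminus\{0\}$ lies in an open half-space $\{\langle u,\cdot\rangle>0\}$, then $P(y)$ is calm at $x$.*

**THEOREM 3.2.** *Let $C\subseteq\mathbb R^m$ be a closed cone.*

1. *If $C$ violates* (B), *there are a continuous $V:\mathbb R^m\to\mathbb R$ and a set $E$ with $|E|>0$ such that $\partial^\infty V(y)=C$ and $\partial V(y)=\emptyset$ for all $y\in E$.*
2. *If $C\setminus\{0\}$ lies in no open half-space $\{\langle u,\cdot\rangle>0\}$, there are a continuous $V:\mathbb R^m\to\mathbb R$ and a set $E$ with $|E|>0$ such that, for all $y\in E$, $\partial^\infty V(y)=C$ and $V$ is not calm from below at $y$.*

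*Consequently, for $M(y)=[V(y),\infty)$, $\varphi(x)=x$, and $y\in E$, the minimizer of $P(y)$ has abnormal cone exactly $C$. In the first case it has no multiplier, and in the second $P(y)$ is not calm there.*

**REMARK 3.3.** These examples can be written in the form (1) with linear $g$ and $\varphi$: take $\Omega=\operatorname{epi}V$, $g(\xi,t)=-\xi$, $\Lambda=\{0\}$, and $\varphi(\xi,t)=t$. The null set in Theorem 3.1 cannot be omitted. For the minimization of $x$ subject to $x^2+y\le0$, the abnormal cone at $(0,0)$ is a ray and there is no multiplier.

Theorem 3.1 will follow from a statement about arbitrary lsc functions.

**PROPOSITION 3.4.** *An lsc function $V:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is calm from below at almost every $y\in\operatorname{dom}V$ at which $0\notin\partial V(y)$ and $C_V(y)$ satisfies* (B).

*Proof. Step 1: test cones.* Let $F\subset\mathbb Q^m$ be finite and nonempty, and let $\rho>0$ be rational with $0\notin\operatorname{conv}F+\rho\mathbb B$. There are countably many such pairs. With each we associate

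$$\Gamma:=\mathbb R_+(\operatorname{conv}F+\rho\mathbb B),\qquad \sigma(n):=\min_{f\in F}\langle n,f\rangle-\rho\quad(n\in\mathbb S),$$

$$R:=\max_{f\in F}\|f\|,\qquad \gamma:=\frac{\rho}{R+\rho}<\frac12 .$$

The cone $\Gamma$ is closed and convex with nonempty interior. It has two properties:

$$\sigma(n)\ge0\ \Longrightarrow\ \langle n,h\rangle\ge\frac{\sigma(n)}{R+\rho}\|h\|\quad\text{for all }h\in\Gamma, \tag{4}$$

$$h\in\operatorname{bd}\Gamma\setminus\{0\}\ \Longrightarrow\ B\big(h+\gamma\|h\|n,\ \gamma\|h\|\big)\subseteq\Gamma\ \text{ for some }n\in\mathbb S\text{ with }\sigma(n)=0. \tag{5}$$

Indeed, a nonzero $h\in\Gamma$ lies in a ball $B(tf,t\rho)\subseteq\Gamma$ with $f\in\operatorname{conv}F$ and $t\ge\|h\|/(R+\rho)$. This gives (4).

If $h\in\operatorname{bd}\Gamma$, choose $n\in\mathbb S$ with $\langle n,\cdot\rangle\ge0$ on $\Gamma$ and $\langle n,h\rangle=0$. Then $\sigma(n)\ge0$. Since $h$ minimizes $\langle n,\cdot\rangle$ on the ball, $h=tf-t\rho n$. So $\langle n,f\rangle=\rho$ and $\sigma(n)=0$. As $t\rho\ge\gamma\|h\|$, (5) follows.

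*Step 2: normals at comparable scale.* A *contact* is a triple $(z,n,r)$ with $z\in\operatorname{dom}V$, $n\in\mathbb S$, and $r>0$, such that $V\ge V(z)$ on $B(z+rn,r)$. For $y\in\operatorname{dom}V$, let $\Sigma(y)$ be the closure of the set of all limits $\lim n_k$ along contacts $(z_k,n_k,r_k)$ with

$$r_k\to0,\qquad\|z_k-y\|=O(r_k),\qquad V(z_k)\le V(y). \tag{6}$$

Suppose that $0\notin\partial V(y)$. If $z_k\to y$ and $V(z_k)\le V(y)$, lower semicontinuity gives $V(z_k)\to V(y)$. Therefore

$$\text{no point } z\text{ near }y\text{ with }V(z)\le V(y)\text{ is a local minimizer of }V. \tag{7}$$

For small $r$, a minimizer $z$ of $V$ on $B(y,r)$ thus lies on the boundary, and $(z,(y-z)/r,r)$ is a contact. Hence $\Sigma(y)\neq\emptyset$.

For contacts as in (6) with $n_k\to n$, (F1) provides $\lambda_k,\mu_k\ge0$ with sum $1$ such that

$$(\mu_kn_k,-\lambda_k)\in N_{\operatorname{epi}V}(z_k,V(z_k)).$$

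Along a subsequence we obtain $(\mu n,-\lambda)\in N_{\operatorname{epi}V}(y,V(y))$, and $\mu>0$ because $0\notin\partial V(y)$. Consequently $\Sigma(y)\subseteq C_V(y)$.

*Step 3: a countable decomposition.* Suppose in addition that $C_V(y)$ satisfies (B), and let $K$ be isolating for $\mathbb R_+\Sigma(y)$. The sets $\Sigma_1:=\Sigma(y)\cap K$ and $\Sigma_2:=\Sigma(y)\setminus K$ are compact, and $\emptyset\ne\Sigma_1\subseteq\operatorname{int}K$.

Nonzero linear forms that are nonnegative on $K$ exist. Each is positive on $\Sigma_1$, and at each point of $\Sigma_2$ one of them is negative. By compactness, the minimum of finitely many of them is positive on $\Sigma_1$ and negative on $\Sigma_2$. Approximating these forms by rational ones and taking $\rho$ small, we get a pair $(F,\rho)$ with $\sigma>0$ on $\Sigma_1$ and $\sigma<0$ on $\Sigma_2$. Since $\sigma$ is positive somewhere, $0\notin\operatorname{conv}F+\rho\mathbb B$.

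For a pair $(F,\rho)$ and $j\in\mathbb N$, let $A(F,\rho,j)$ consist of all $y\in\operatorname{dom}V$ such that

- (a) $0\notin\partial V(y)$, and $\sigma$ is positive somewhere on $\Sigma(y)$;
- (b) there is no contact $(z,n,\gamma\|z-y\|)$ with $\sigma(n)=0$, $0<\|z-y\|\le1/j$, and $V(z)\le V(y)$;
- (c) $y$ is not a $\Gamma$-point.

For the point $y$ and the pair just constructed, (a) holds. So does (b) for large $j$, since otherwise $\sigma$ would vanish somewhere on $\Sigma(y)$. By Lemma 2.3, it remains to show that each $A=A(F,\rho,j)$ is null.

*Step 4: $A$ contains no density point.* Suppose that $\bar y\in A$ is a density point of $A$. By (a) and (4), there are $c\in(0,1)$ and contacts $(z_k,n_k,r_k)$ satisfying (6) at $\bar y$ such that

$$\langle n_k,h\rangle\ge c\|h\|\quad\text{for all }h\in\Gamma .$$

The set $z_k-(\Gamma\cap(c^2r_k/8)\mathbb B)$ contains a ball of radius proportional to $r_k$ and lies within $O(r_k)$ of $\bar y$. For large $k$ it therefore contains a point $y\in A$. Fix such a $k$, so large that $cr_k\le1/j$ and that (7) at $\bar y$ applies throughout $B(z_k,2r_k)$. We drop the index $k$.

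Let $w=y+h$ minimize $V$ on the compact set $T:=y+(\Gamma\cap cr\mathbb B)$. Both $y$ and $z$ belong to $T$, so

$$V(w)\le V(y),\qquad V(w)\le V(z)\le V(\bar y).$$

By (7), $w$ is not a local minimizer of $V$.

If $\|h\|\ge cr/2$, then

$$\|h-rn\|^2\le r^2+\|h\|(\|h\|-2cr)\le r^2(1-c^2/2),$$

and hence

$$\|w-(z+rn)\|\le r(1-c^2/4)+c^2r/8<r.$$

So $w$ would be interior to a ball on which $V\ge V(z)\ge V(w)$, and would be a local minimizer. Thus $\|h\|<cr/2$.

Now $h\in\operatorname{int}\Gamma$ would again make $w$ a local minimizer, and $h=0$ would contradict (c) for $y$. So $h\in\operatorname{bd}\Gamma\setminus\{0\}$. Let $n'$ be given by (5). The ball in (5) lies in $\Gamma\cap cr\mathbb B$, because $(1+2\gamma)\|h\|<cr$. Hence $(w,n',\gamma\|w-y\|)$ is a contact with $\sigma(n')=0$. This contradicts (b) for $y$. ∎

*Proof of Theorem 3.1.* For a ball $B=B(a,r)\subset\mathbb R^p$ with rational center and radius, put

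$$V_B(y):=\inf\{\varphi(x)+d(x,B)^2\mid x\in M(y)\cap B(a,2r)\}.$$

This function is lsc by (F2). Let $\mathcal N$ be the union of the null sets of Proposition 3.4 for the countably many functions $V_B+\langle v,\cdot\rangle$ with $v\in\mathbb Q^m$.

Let $\bar y\notin\mathcal N$, and let $\bar x$ be a local minimizer of $P(\bar y)$. Consider balls $B$ with $\bar x\in\operatorname{int}B$, so small that $\bar x$ minimizes $\varphi$ on $M(\bar y)\cap B(a,2r)$. Then $V_B(\bar y)=\varphi(\bar x)$, and all points attaining this infimum lie in $B$. There the constraint $x\in B(a,2r)$ is inactive and the $C^1$ function $d(\cdot,B)^2$ has zero gradient. By (F2) and the sum rule,

$$\begin{aligned}
\partial V_B(\bar y)&\subseteq\textstyle\bigcup_{x\in M(\bar y)\cap B}\{\text{multipliers at }(\bar y,x)\},\\
\partial^\infty V_B(\bar y)&\subseteq\textstyle\bigcup_{x\in M(\bar y)\cap B}C(\bar y,x).
\end{aligned} \tag{8}$$

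If $V_B$ is calm from below at $\bar y$, then (3) holds, because $\varphi(x)\ge V_B(y)$ for $x\in M(y)\cap B$. In that case $(\bar y,\bar x)$ locally minimizes $\varphi(x)+L\|y-\bar y\|$ on $\operatorname{Gph}M$, and the sum rule gives a multiplier.

*Assertion 1.* Suppose that $C:=C(\bar y,\bar x)$ satisfies (B) and that there is no multiplier at $(\bar y,\bar x)$. Take $\varepsilon$ from Lemma 2.2. We claim that, for $x\in M(\bar y)$ near $\bar x$, all multipliers at $(\bar y,x)$ and all nonzero elements of $C(\bar y,x)$ lie in $C_\varepsilon\setminus\{0\}$.

Otherwise, normalization yields $x_k\to\bar x$, $x_k^*\in\partial\varphi(x_k)$, $\lambda_k\ge0$, and $v_k\notin C_\varepsilon\setminus\{0\}$ with

$$\|v_k\|+\lambda_k=1,\qquad(v_k,-\lambda_kx_k^*)\in N_{\operatorname{Gph}M}(\bar y,x_k).$$

Pass to a convergent subsequence. Then $\lambda_k\to0$, since a positive limit would produce a multiplier at $(\bar y,\bar x)$. So $v_k$ tends to a unit vector of $C$ and eventually lies in $C_\varepsilon\setminus\{0\}$. This proves the claim.

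For small $B$, (8) now gives $0\notin\partial V_B(\bar y)$ and $C_{V_B}(\bar y)\subseteq C_\varepsilon$. Since $\bar y\notin\mathcal N$, the function $V_B$ is calm from below at $\bar y$. Hence a multiplier exists, a contradiction.

*Assertion 2.* We may take $u\ne0$ rational. By closedness of the normal cone mapping and (8), $\langle u,\cdot\rangle$ is positive on $\partial^\infty V_B(\bar y)\setminus\{0\}$ for small $B$. It is therefore bounded below on $\partial V_B(\bar y)$, because limiting directions of unbounded sequences in this set belong to $\partial^\infty V_B(\bar y)$.

For a large integer $j$, put $W:=V_B+j\langle u,\cdot\rangle$. Then $\langle u,\cdot\rangle$ is positive on $\partial W(\bar y)$ and on $C_W(\bar y)\setminus\{0\}$. So $0\notin\partial W(\bar y)$, and $C_W(\bar y)$ satisfies (B) with $K=\{\langle u,\cdot\rangle\ge0\}$. Thus $W$ and $V_B$ are calm from below at $\bar y$. ∎

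We turn to the converse. The idea is that a cone without an isolating cone allows us to create strict local maxima on a linear function, using only subgradient directions close to that cone. Around such a maximum the function can be steepened at will.

Let $D\ne\{0\}$ be a closed cone without an isolating cone. Taking closures of open convex cones shows that

$$G\text{ an open convex cone},\quad G\cap D\ne\emptyset,\quad D\cap\operatorname{bd}G\subseteq\{0\}\quad\Longrightarrow\quad G=\mathbb R^m. \tag{9}$$

In particular, every open cone containing $D\setminus\{0\}$ has convex hull $\mathbb R^m$.

Fix $\varepsilon\in(0,1)$. Choose $d_1,\dots,d_N\in D\cap\mathbb S$ such that the open convex cones

$$W_i:=\{q\mid\langle q,d_i\rangle>\sqrt{1-\varepsilon^2}\,\|q\|\}$$

cover $D\setminus\{0\}$. Their union $U$ lies in $D_\varepsilon\setminus\{0\}$.

For a finite set $Q\subset\mathbb R^m$, write $\psi_Q:=\min_{q\in Q}\langle q,\cdot\rangle$. If $q'\in\operatorname{int}\operatorname{conv}Q$, then $\psi_Q\le\langle q',\cdot\rangle-c\|\cdot\|$ for some $c>0$. For $\eta>0$, the *cut*

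$$\min\{\psi_Q,\ \langle q',\cdot\rangle-\eta\} \tag{10}$$

therefore has gradient $q'$ near $0$ and equals $\psi_Q$ outside $(\eta/c)\mathbb B$. We shall repeatedly use that a subgradient of a minimum of finitely many continuous functions is a subgradient of one of them.

A *$q$-bump* with *carrier* $Z$ is a continuous piecewise affine function, with finitely many pieces, that has all its subgradients in $U$ and equals $\langle q,\cdot\rangle$ outside the full-dimensional polytope $Z$. Its subgradients form a compact subset of $U$.

Suppose a function has constant gradient $q$ on a bounded open set $O$. We can *insert* a $q$-bump $w$ on a copy $a+rZ\subset O$ by using $\mathrm{const}+rw((\cdot-a)/r)$ there. This changes the function by $O(r)$ and introduces only subgradients of $w$. By Vitali's covering theorem, finitely many disjoint, arbitrarily small copies fill $O$ up to arbitrarily small measure.

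Finally, fix the vertex set $Q\subset U$ of a polytope containing $\mathbb B$ in its interior. A *peak* of a function is a polytope $a+\{\psi_Q\ge-r\}$, $r>0$, on a neighborhood of which the function equals $\mathrm{const}+\lambda\psi_Q(\cdot-a)$. The number $\lambda>0$ is the *slope* of the peak.

**LEMMA 3.5.** *For every $q\in U$ and $\eta>0$ there is a $q$-bump whose carrier $Z$ contains finitely many disjoint peaks of total measure greater than $(1-\eta)|Z|$.*

*Proof.* Suppose $q$ is interior to a simplex with vertices $q_0,\dots,q_m$ in one cone $W_i$. Then the *pyramid*

$$y\mapsto\max\{\langle q,y\rangle,\ 1+\min\nolimits_j\langle q_j,y\rangle\}$$

is a $q$-bump, since its subgradients lie in that simplex. Its carrier is the simplex on which the second term attains the maximum. Its mean gradient there is $q$. So the fraction of the carrier on which its gradient is $q_j$ equals the $j$th barycentric coordinate of $q$.

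*Step 1: one peak.* Fix $q\in U$. Let $\mathcal R\subseteq U$ be the set of vectors that occur as the gradient of some $q$-bump on a nonempty open set. Clearly $q\in\mathcal R$.

Of two distinct points of $W_i$, the first is interior to a simplex in $W_i$ having the second as a vertex. By inserting pyramids, we see that $\mathcal R$ contains every $W_i$ that it meets. Hence $G:=\operatorname{conv}\mathcal R$ is an open convex cone meeting $D$.

Let $Q'\subset\mathcal R$ be finite. For each $q'\in Q'$, translate the graph of a suitable $q$-bump so that the function equals $\langle q',\cdot\rangle$ near $0$. The minimum of these functions differs from $\langle q,\cdot\rangle$ by a constant outside a bounded set. Thus

$$\text{some }q\text{-bump equals }\mathrm{const}+\psi_{Q'}\text{ near }0. \tag{11}$$

If $q'\in U\cap G$, choose $Q'\subset\mathcal R$ with $q'\in\operatorname{int}\operatorname{conv}Q'$, and apply a small cut (10) to the bump in (11). This shows $q'\in\mathcal R$, so $U\cap G=\mathcal R$.

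A cone $W_i$ that meets $\operatorname{cl}G$ meets $G$, hence meets $\mathcal R$, and so lies in $G$. Therefore $U\cap\operatorname{bd}G=\emptyset$. By (9), $G=\mathbb R^m$ and $\mathcal R=U$. Now (11) with $Q'=Q$ provides a peak.

*Step 2: exhaustion.* Let $\theta(q)$ be the supremum, over all $q$-bumps and their carriers, of the fraction of the carrier occupied by finitely many disjoint peaks contained in it. This number is invariant under positive scaling of $q$. Put $\theta_*:=\min_i\theta(d_i)$.

Let $q\in W_i$ not be a multiple of $d_i$, and choose $\lambda>0$ with $q-\lambda d_i\in W_i$. For $\tau\in(0,1)$,

$$q=(1-\tau)\lambda d_i+\tau\bar q,\qquad\bar q:=\lambda d_i+\tau^{-1}(q-\lambda d_i)\in W_i .$$

Take a simplex in $W_i$ with vertex $\lambda d_i$ and a small opposite facet centered at $\bar q$. The corresponding pyramid has gradient $\lambda d_i$ on the fraction $1-\tau$ of its carrier. Filling this part with bumps gives $\theta(q)\ge(1-\tau)\theta(d_i)$. Hence $\theta\ge\theta_*$ on $U$.

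Choose $i$ with $\theta(d_i)=\theta_*$. By Step 1, some $d_i$-bump has a peak occupying a fraction $t>0$ of its carrier. Up to a null set, the rest of the carrier is a finite union of open sets, on each of which the gradient is a constant vector of $U$. Filling them gives $\theta_*\ge t+(1-t)\theta_*$. Thus $\theta_*=1$. ∎

*Proof of Theorem 3.2.* Put $\varepsilon_k:=1/(k+1)$. Choose $c_k\in C\cap\mathbb S$ so that every point of $C\cap\mathbb S$ is a cluster point of $(c_k)$.

*Assertion 1.* Let $\{0\}\ne D\subseteq C$ be a closed cone without an isolating cone, and let $U_k$ be the set $U$ above for $\varepsilon=\varepsilon_k$. By (9), for $k\ge1$ there is a polytope with vertex set $Q_k\subset U_k\cap U_{k+1}$ that contains $\mathbb B$ in its interior. Let $Q_0=\{d\}$ with $d\in D\cap\mathbb S$.

For $k\ge1$ and $q\in Q_{k-1}$, apply Lemma 3.5 with $U_k$ and $Q_k$. It gives a $q$-bump $w_{k,q}$ whose peaks occupy more than the fraction $1-2^{-k-1}$ of its carrier. Let $\kappa_k\in(0,1]$ be a lower bound for the norms of the subgradients of these finitely many bumps. Choose $\mu_0,\mu_1,\dots$ successively so that $\mu_k\ge(k+1)/\kappa_{k+1}$ and, for $k\ge1$, $\mu_k$ exceeds the slopes of the selected peaks of all the functions $\mu_{k-1}w_{k,q}$.

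We modify $\mu_{k-1}w_{k,q}$ in two ways. First, for each selected peak, with data $a,r,\lambda$, we add

$$(\mu_k-\lambda)\max\{0,\ \psi_{Q_k}(\cdot-a)+r\}.$$

This term vanishes outside the peak. Near the peak, the result is $\min_{q'\in Q_k}\tau(\langle q',\cdot-a\rangle)$ for an increasing convex function $\tau$ with slopes $\lambda$ and $\mu_k$. Its subgradients there lie in $[\lambda,\mu_k]Q_k$. Second, at the apex of one peak we make a small cut (10) with gradient $\mu_kc_k$.

Call the result the *block* $b_{k,q}$. It equals $\mu_{k-1}\langle q,\cdot\rangle$ outside the carrier, and all its subgradients lie in the closed set

$$G_k:=\{v\in C_{\varepsilon_k}\mid\|v\|\ge k\}.$$

If the cut is small enough, the block is locally affine with gradient in $\mu_kQ_k$ on an open subset of the carrier that avoids the cut and has relative measure greater than $1-2^{-k-1}$. Call this subset the *steep part*.

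Start with $V_0:=\mu_0\langle d,\cdot\rangle$ and $O_0:=(0,1)^m$. Suppose that $V_{k-1}$ is locally affine with gradient in $\mu_{k-1}Q_{k-1}$ on the open set $O_{k-1}$. Insert finitely many disjoint copies of the appropriate blocks $b_{k,q}$ into $O_{k-1}$. Call the new function $V_k$, and let $O_k$ be the union of the steep parts of the copies. We can arrange that the copies have diameter at most $2^{-k}$ and that

$$\sup|V_k-V_{k-1}|\le2^{-k},\qquad|O_k|\ge(1-2^{-k})|O_{k-1}|. \tag{12}$$

Then $V:=\lim V_k$ is continuous, and $E:=\bigcap_kO_k$ has positive measure.

The sets $G_k$ decrease. So for $j\ge k\ge1$, all subgradients of $V_j$ on $O_k$ lie in $G_k$. By (F4), the same holds for $V$. For $y\in E$ this yields $\partial V(y)=\emptyset$ and $\partial^\infty V(y)\subseteq\bigcap_kC_{\varepsilon_k}=C$.

Cuts are never altered at later stages. Hence within distance $2^{-k}$ of $y$ there is a point at which $\nabla V=\mu_kc_k$. Since $\mu_k\to\infty$, we conclude that $\partial^\infty V(y)=C$.

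*Assertion 2.* By separation, $0\in\operatorname{conv}(C\cap\mathbb S)$. So there are finite sets $Q_k\subset C_{\varepsilon_k}\cap\mathbb S$ with $c_k\in Q_k$ and $0\in\operatorname{int}\operatorname{conv}Q_k$. For large $\mu_k\ge1$, the function

$$b_k:=\min\{1,\ \mu_k\max\{0,\ 1+\psi_{Q_k}\}\}$$

equals $1$ on an open subset, its *plateau*, of relative measure greater than $1-2^{-k-1}$ in the polytope $\{\psi_{Q_k}\ge-1\}$. It vanishes outside this polytope, and its subgradients lie in $\mathbb R_+Q_k$.

Start with $V_0=0$ and $O_0=(0,1)^m$. To get $V_k$, add to $V_{k-1}$ finitely many functions $2^{-k}b_k((\cdot-a)/r)$ with disjoint supports in $O_{k-1}$ of diameter at most $4^{-k}$. Let $O_k$ be the union of their plateaus. We can again arrange (12), and we define $V$ and $E$ as before.

Let $y\in E$. By (F4), $\partial^\infty V(y)\subseteq C$. Since $c_k$ is a vertex of $\operatorname{conv}Q_k$, the stage-$k$ support containing $y$ has an open part, never altered later, on which $\nabla V=2^{-k}r^{-1}\mu_kc_k$. Here $r\le4^{-k}$, because the polytope contains $\mathbb B$. So $\partial^\infty V(y)=C$.

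Finally, $V(y)=1$, whereas $V=1-2^{1-k}$ on the boundary of that support, at distance at most $4^{-k}$ from $y$. Thus $V$ is not calm from below at $y$.

The last statement of the theorem follows from $\operatorname{Gph}M=\operatorname{epi}V$. ∎

## 4. APPLICATION TO CONSTRAINED OPTIMIZATION AND COMPLEMENTARITY PROBLEMS

For mappings (1), the abnormal cone can be estimated from the data. Put

$$\mathcal A(y,x):=\{y^*\in N_\Lambda(g(x)+y)\mid0\in D^*g(x)(y^*)+N_\Omega(x)\}.$$

**COROLLARY 4.1.** *In* (1), *let $\Omega,\Lambda$ be closed and let $g,\varphi$ be locally Lipschitz. For almost every $y$, the rule* (2) *holds for some $y^*$ at every local minimizer $x$ of $P(y)$ at which $\mathcal A(y,x)$ satisfies* (B).

*Proof.* Apply [16, Corollary 10.50] to $(y,x)\mapsto g(x)+y$ on $\mathbb R^m\times\Omega$. Its qualification condition holds because $y$ is free. We obtain

$$N_{\operatorname{Gph}M}(y,x)\subseteq\{(y^*,x^*)\mid y^*\in N_\Lambda(g(x)+y),\ x^*\in D^*g(x)(y^*)+N_\Omega(x)\}.$$

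So multipliers satisfy (2), and $C(y,x)$ lies in the closed cone $\mathcal A(y,x)$. Now use Theorem 3.1. ∎

Condition (B) takes a simple form for several classes of cones. A *half-plane* is a set $\mathbb Ra+\mathbb R_+b$ with $a,b$ linearly independent.

**PROPOSITION 4.2.** *Let $C\subseteq\mathbb R^m$ be a closed cone.*

1. *If $C\cap u^\perp=\{0\}$ for some $u\ne0$, then* (B) *holds.*
2. *If $C\setminus\{0\}$ is connected, then* (B) *holds if and only if $C\setminus\{0\}$ lies in an open half-space $\{\langle u,\cdot\rangle>0\}$.*
3. *If $C$ is convex, or lies in a two-dimensional subspace, then* (B) *holds if and only if $C$ contains no half-plane.*

*Proof.* In assertion 1, one of the two half-spaces bounded by $u^\perp$ is isolating for a given subcone. In assertion 2, an isolating cone for $C$ contains the connected set $C\setminus\{0\}$ in its interior, and this interior lies in an open half-space. The converse follows from assertion 1.

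By assertion 2, a half-plane violates (B), and so does every closed cone containing one. A closed convex cone without half-planes is pointed or is a line, so assertion 1 applies.

Finally, let $C$ contain no half-plane and lie in a two-dimensional subspace $L$. Given a closed subcone $D$ and $d\in D\cap\mathbb S$, the component of $d$ in $C\cap\mathbb S$ is a closed arc of length less than $\pi$. Enlarge it to an arc of $L\cap\mathbb S$, still of length less than $\pi$, with endpoints outside $C$. If $K_0$ is the sector over this arc, then $K_0+L^\perp$ is isolating for $D$. ∎

**EXAMPLE 4.3.** Let $C\subset\mathbb R^2$ consist of three sectors of $100^\circ$ separated by gaps of $20^\circ$. It satisfies (B), although its convex hull is $\mathbb R^2$ and it meets every line through the origin nontrivially.

In $\mathbb R^3$, let $a_1,a_2,a_3$ be unit vectors orthogonal to $e_3$ with sum zero. The cone $\bigcup_i(\mathbb R_+a_i+\mathbb R_+e_3)$ contains no line, but it violates (B) by Proposition 4.2(2).

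If $\Omega$ and $\Lambda$ are Clarke regular and $g$ is $C^1$, then $\mathcal A(y,x)$ is convex. For almost every $y$, a half-plane of abnormal multipliers is then the only possible obstruction to (2). It does occur for nonlinear programs of any finite smoothness, in sufficiently many variables. The following construction adapts the idea of Kaufman's singular map [12].

**EXAMPLE 4.4.** Fix an integer $s\ge1$. Put $a=4^s$, $b=a^{s+1}$, and $n=2s(s+2)$, so that $2^n=ab$. Let $\mathcal K\subset\mathbb R^n$ be the product of $n$ ternary Cantor sets. Label the $2^n$ children of each construction cube bijectively by the pairs $(\alpha,\beta)\in\{1,\dots,a\}\times\{1,\dots,b\}$.

For a cube $I$ of generation $j=j(I)\ge1$, let $\chi_I,\tilde\chi_I$ be rescaled copies of two fixed smooth functions with values in $[0,1]$. In the maximum norm, $\chi_I$ equals $1$ within distance $0.2\cdot3^{-j}$ of $I$ and vanishes beyond $0.3\cdot3^{-j}$. The function $\tilde\chi_I$ equals $1$ within $0.3\cdot3^{-j}$ and vanishes beyond $0.4\cdot3^{-j}$. Let $\tau_I$ be the sum of $\alpha_{I'}a^{-j(I')}$ over the labeled proper ancestors $I'$ of $I$. Let $\omega$ be smooth, with $\omega=0$ on $(-\infty,0]$ and $\omega=1$ on $[1,\infty)$. Define

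$$X(x)=\sum_I\alpha_Ia^{-j(I)}\chi_I(x),\qquad Y(x,\tau)=\sum_I\beta_Ib^{-j(I)}\tilde\chi_I(x)\,\omega\big(a^{j(I)}(\tau-\tau_I)\big).$$

The derivatives up to order $s$ of the $j$th generation are $O((3/4)^{sj})$ and $O(a^{-j})$, respectively. So $X$ and $Y$ are $C^s$. Consider the constraints

$$y_1=X(x)-t,\qquad y_2=Y(x,X(x)-t),\qquad t\ge0 .$$

For $x\in\mathcal K$ and $t=0$, they read $y=(\sum_j\alpha_ja^{-j},\sum_j\beta_jb^{-j})$, where $(\alpha_j,\beta_j)$ are the labels of the cubes containing $x$. These values fill a unit square, and almost every point of it occurs once.

Now take any other $(x,t)$ with $t\ge0$. If $0<\tilde\chi_I(x)<1$, then $X(x)=\tau_I$, so the term of $I$ in $Y(x,y_1)$ vanishes. Only finitely many terms are nonzero. This is clear for $x\notin\mathcal K$. For $x\in\mathcal K$ and $t>0$, it holds because $\tau_I>y_1$ for all small cubes containing $x$. Hence $y$ lies on one of countably many graphs of smooth functions of $y_1$.

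For almost every $y$ in the square, the feasible set is therefore a single point $(x,0)$ with $x\in\mathcal K$. There the only nonzero entry of the constraint Jacobian is $\partial y_1/\partial t=-1$. With $\Omega=\mathbb R^n\times\mathbb R_+$ and $\Lambda=\{0\}$, the cone $\mathcal A$ is a half-plane, and (2) fails for the objective $x_1$.

For disjunctive constraints, (B) can be decided by a finite procedure. Let $C=C_1\cup\dots\cup C_N$ with nontrivial pointed convex polyhedral cones $C_i$, and put $C_J:=\sum_{j\in J}C_j$. Call a nonempty $J\subseteq I$ *detachable from $I$* if $C_J$ is pointed and $C_J\cap C_i=\{0\}$ for all $i\in I\setminus J$.

**PROPOSITION 4.5.** *$C$ satisfies* (B) *if and only if $\{1,\dots,N\}$ can be emptied by successively deleting detachable subsets.*

*Proof.* Assume (B), let $I\ne\emptyset$, and let $K$ be isolating for $\bigcup_{i\in I}C_i$. For $i\in I$, the connected set $C_i\setminus\{0\}$ lies either in $\operatorname{int}K$ or outside $K$. The indices of the first kind form a nonempty set $J$ with $C_J\setminus\{0\}\subseteq\operatorname{int}K$. So $J$ is detachable, and the procedure never stops early.

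Conversely, suppose the procedure succeeds, and let $D\neq\{0\}$ be a closed subcone of $C$. Let $J$ be the first deleted set containing an index $j$ with $D\cap C_j\ne\{0\}$, and let $I$ be the index set at that stage. Then $D\subseteq\bigcup_{i\in I}C_i$. For small $\eta>0$, the cone

$$K=\mathbb R_+\big(\operatorname{conv}(C_J\cap\mathbb S)+\eta\mathbb B\big)$$

is closed, convex, and pointed. It contains $C_J\setminus\{0\}$ in its interior and meets each $C_i$, $i\in I\setminus J$, only at $0$. So it is isolating for $D$. ∎

To look for a detachable set containing a given index, start with that index and keep adding every $i\in I$ with $C_i\cap C_J\ne\{0\}$. Then test $C_J$ for pointedness. Only linear programs are needed.

This applies to the complementarity system considered in [9],

$$x\ge0,\qquad f(u,x)\ge0,\qquad\langle x,f(u,x)\rangle=0,\qquad(u,x)\in\Omega,$$

which has the form (1) with $g(u,x)=(x,-f(u,x))$ and $\Lambda=\operatorname{Gph}N_{\mathbb R^n_+}$. For continuously differentiable $f$, the cone $\mathcal A$ consists of all $(w,z)\in N_\Lambda(g(u,x)+y)$ with

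$$\big(\nabla_uf(u,x)^Tz,\ \nabla_xf(u,x)^Tz-w\big)\in N_\Omega(u,x).$$

If $\Omega$ is a polyhedron, this is a finite union of polyhedral cones, which become pointed when intersected with the orthants. Hence, for a given locally Lipschitz objective and almost every $y\in\mathbb R^{2n}$, every local minimizer that passes the test of Proposition 4.5 satisfies (2), that is, it is M-stationary.

## 5. CONCLUSION

Among conditions on the abnormal cone of a closed multifunction in finite dimensions, three are now exact. Triviality characterizes the Aubin property [13]. The half-space condition is the weakest that ensures calmness of the problem for almost all parameters. The boundary condition (B) is the weakest that ensures Lagrange multipliers for almost all parameters.

The last two statements concern information contained in the abnormal cone alone, and their null sets may depend on the objective. Additional structure, such as definability, can give multipliers by other means. At a prescribed parameter, criteria that use more of the data, like those of [9], are still needed.
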